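# The Delta Test on Rough Functions: A Sharp Hölder Exponent for Variable Selection in Expectation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Delta test selects the inputs of a regression model by minimising the leave-one-out error of the nearest-neighbour rule. Its standard justification states that, for a differentiable regression function and a large sample, the expected error is minimised by the smallest set of variables which explains the output. This paper determines the regularity that this statement needs. Suppose that $s$ variables are relevant, that they range over a cube with conditional density bounded above and away from zero, and that the other variables have bounded conditional densities. Then Hölder continuity of order $s/(s+1)$ suffices, and the required sample size does not depend on the number of irrelevant variables. A more general criterion also covers discontinuous functions. Every weaker concave modulus of continuity admits a counterexample, with independent uniform inputs if $s\ge3$. The counterexamples are smooth on the open cube, so the original statement needs an additional hypothesis. A corrected version is proved for arbitrary positive densities on bounded open sets.**

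## I. Introduction

Regression data often contain many more variables than the output depends on, and little is usually known about the form of the dependence. A selection criterion is therefore most useful when it has no parameters and asks little of the regression function. The Delta test [1], [2], [3] has no parameters. This paper studies how much it asks of the function.

The closest earlier result is Theorem 1 of Eirola, Lendasse, Corona and Verleysen [3]. It considers a differentiable function and a continuous positive density on a bounded open set. It states that, for every large sample size $M$, the expected Delta test is minimised by the smallest sufficient set of variables. The argument is that a sufficient set of $k$ variables has a bias of order $M^{-2/k}$, so that the bias acts as a penalty on $k$.

Other work mostly treats the estimator on one fixed set of variables. Convergence for Hölder functions is studied in [4], and normal limits and variance bounds for a related estimator are given in [5]. The bias of a related rank statistic is expanded in [6] for twice differentiable functions. For forward selection with nearest-neighbour criteria, [7] and [8] prove that the selected set is sufficient, which does not exclude unnecessary variables. Exact recovery by a different method, based on thresholding Fourier coefficients, is analysed in [9].

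Upper bounds on the bias cannot show that unnecessary variables are rejected. That requires a lower bound for the particular function at hand. Such a bound is proved here for every square-integrable function, and it leads to the following results, where $s$ is the number of relevant variables.

- Under two conditions on the conditional densities of the inputs, differentiability can be replaced by a condition on the $L^2$ modulus of continuity. It holds for Hölder functions of order $s/(s+1)$ and for step functions. The required sample size is independent of the number of irrelevant variables (Theorem 1).
- For any positive density on a bounded open set, the theorem of [3] holds if the gradient is non-zero on a set of positive measure and the function is also Hölder of order $s/(s+1)$ in the relevant variables. For $s=1$, an order above $1/2$ is assumed (Theorem 2).
- No weaker concave modulus of continuity suffices. In particular, the theorem of [3] is false under its stated hypotheses (Theorem 3).

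Section II defines the problem, and Section III proves the positive results. Section IV discusses sample sizes and single realisations of the data. Section V constructs the counterexamples.

## II. Problem Definition: Variable Selection

### A. The Delta Test

Let $X_1,\dots,X_M$, with $M\ge3$, be independent copies of a vector $X\in\mathbb R^d$ which has a density. Let $Y_i=f(X_i)+\varepsilon_i$, where $\mathrm E f(X)^2<\infty$. The noise terms are i.i.d. and independent of the inputs, with mean zero and variance $\sigma^2<\infty$.

For a non-empty $T\subset I=\{1,\dots,d\}$, write $x^T$ for the components $x^{(j)}$ with $j\in T$. Let $\mu_T$ and $p_T$ be the law and density of $X^T$. Let $N_T(i)$ be the index $j\neq i$ which minimises the Euclidean distance $|X_i^T-X_j^T|$; ties have probability zero. The Delta test is

$$\delta_M(T)=\frac1{2M}\sum_{i=1}^M\big(Y_i-Y_{N_T(i)}\big)^2 .$$

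As in [3],

$$\mathrm E\,\delta_M(T)=\sigma^2+\beta_M(T),\qquad \beta_M(T)=\tfrac12\mathrm E\big(f(X_1)-f(X_{N_T(1)})\big)^2. \tag{1}$$

The set $T$ is *sufficient* if $f(X)=g_T(X^T)$ almost surely for some function $g_T$. In that case, conditioning on $X_1^T$ and $X_2^T$ gives

$$\beta_M(T)=\frac{M-1}2\iint\big(g_T(x)-g_T(y)\big)^2\big(1-\mu_T(B(x,|x-y|))\big)^{M-2}\mu_T(dx)\mu_T(dy). \tag{2}$$

Here $B(x,r)$ is the open ball. The volume of the unit ball in $\mathbb R^k$ is denoted by $V_k$.

### B. The Modulus of Continuity

Let $Q=[0,1]^s$ and $\bar r=\min(r,1)$. For $g\in L^2(Q)$, define

$$J(r)=\iint_{Q\times Q}\big(g(u)-g(v)\big)^2\,\mathbf 1\{|u-v|<r\}\,du\,dv,\qquad \omega(r)^2=\frac{J(r)}{\bar r^{\,s}} .$$

This is an averaged form of the usual $L^2$ modulus of continuity. For $u\in Q$,

$$\mathrm{vol}(Q\cap B(u,r))\le 2^s\bar r^{\,s},\qquad \mathrm{vol}(Q\cap B(u,r))\ge (r/\sqrt s)^s\ \text{ if } r\le\sqrt s . \tag{3}$$

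The second bound follows by shrinking $Q$ towards $u$. By the first bound, a function which is Hölder of order $\alpha$ with constant $L$ satisfies $\omega(r)\le2^{s/2}Lr^\alpha$.

## III. Theoretical Considerations

### A. Analysis of the Delta Test

Let $S=\{1,\dots,s\}$ and $U=X^S$, and suppose that $f(X)=g(U)$ with $g\in L^2(Q)$. The following assumptions are made, for some $0<a\le 1\le b$.

- **(A1)** $U$ takes values in $Q$, and its conditional density given $X^{I\setminus S}$ lies between $a$ and $b$ on $Q$.
- **(A2)** For each $j\notin S$, the conditional density of $X^{(j)}$ given the other variables outside $S$ is at most $b$.
- **(A3)** The function $g$ depends on each of its arguments:
$$\gamma:=\min_{j\in S}\inf_\psi\int_Q\big(g(u)-\psi(u^{S\setminus\{j\}})\big)^2du>0 .$$

By averaging, the bounds in (A1) and (A2) remain true when fewer variables are conditioned on. Any density bounded above and away from zero on $[0,1]^d$ satisfies both. The irrelevant variables may also be unbounded, and no density is required to be continuous.

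In this subsection, $c$ and $K$ denote positive constants depending only on $s$, $a$ and $b$. The argument consists of four lemmas. The first collects standard properties of moduli of continuity (cf. [10]).

*Lemma 1:*

1. $J(nr)\le n^{s+2}J(r)$ for all integers $n\ge1$, and $\omega(R)/R\le K\omega(r)/r$ for $0<r\le R\le1$.
2. $\omega(r)\le K\omega(R)$ for all $0<r\le R$.
3. $\omega(r)\to0$ as $r\to0$, and $\omega(r)^2\ge c\gamma r^2$ for $r\le1$.

*Proof:* Put $D(t)=\int_{Q\cap(Q-t)}(g(u+t)-g(u))^2du$, so that $J(r)=\int_{|t|<r}D(t)\,dt$. Dividing a segment of $Q$ into $n$ equal parts and using the Cauchy–Schwarz inequality gives $D(nt)\le n^2D(t)$. This proves the first claim of part 1. The second follows with $n=\lceil R/r\rceil\le2R/r$.

For part 2, let $|u-v|<r$ and $y\in Q\cap B(u,R)$. Then $|y-v|<2R$ and

$$(g(u)-g(v))^2\le2(g(u)-g(y))^2+2(g(y)-g(v))^2 .$$

Integrating over $u,v,y$ and using (3) gives

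$$c\bar R^sJ(r)\le 2^{s+1}\bar r^{\,s}\big(J(R)+J(2R)\big)\le K\bar r^{\,s}J(R).$$

For part 3, $D(t)\to0$ as $t\to0$ by the continuity of translations in $L^2$. Moreover, $J(\sqrt s)$ is twice the variance of $g$ under the uniform distribution, so it is at least $2\gamma$. Part 1 then gives $\omega(1)^2\ge c\gamma$ and $\omega(r)\ge c\,r\,\omega(1)$. ∎

*Lemma 2:* For any input density and any non-empty $T$,

$$\beta_M(T)\ge\tfrac12\mathrm E\,\mathrm{Var}\big(f(X)\mid X^T\big).$$

Under (A1), this is at least $a\gamma/2$ whenever $T\not\supset S$.

*Proof:* Condition on $X_1^T,\dots,X_M^T$. The index $N_T(1)$ is then fixed, and the points $X_i$ are still independent. Hence the conditional second moment of $f(X_1)-f(X_{N_T(1)})$ is at least $\mathrm{Var}(f(X_1)\mid X_1^T)$.

If $j\in S\setminus T$, then $\mathrm E[f(X)\mid X^T]$ is a function of $U^{S\setminus\{j\}}$ and $X^{I\setminus S}$. Given $X^{I\setminus S}$, its mean squared distance from $g(U)$ is at least $a\gamma$ by (A1). ∎

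Thus $S$ is the unique smallest sufficient set.

*Lemma 3:* If the density of $U$ lies between $a$ and $b$ on $Q$, then $\beta_M(S)\le K\omega(M^{-1/s})^2$.

*Proof:* Let $h=M^{-1/s}$. If $(n-1)h\le|u-v|<nh$, then (3) gives $\mu_S(B(u,|u-v|))\ge c(n-1)^s/M$. By (2) and Lemma 1,

$$\beta_M(S)\le\frac{b^2M}2\sum_{n\ge1}e^{-c(n-1)^s}J(nh)\le KMJ(h)=K\omega(h)^2 .$$

∎

The next lemma is the main step. Its constant does not depend on how many variables are added to $S$.

*Lemma 4:* Under (A1) and (A2), every $T\supsetneq S$ satisfies

$$\beta_M(T)\ge c\,\omega\big(M^{-1/(s+1)}\big)^2 .$$

*Proof:* Let $\nu$ be the law of $X^{T\setminus S}$. By (A1), $\mu_T$ lies between $a$ and $b$ times the product of Lebesgue measure on $Q$ and $\nu$.

First, a ball of mass at most $1/M$ is chosen around each point. For $\ell\ge0$, put

$$\rho_\ell(z,z')=\sqrt{(\ell-|z-z'|^2)_+},\qquad m_z(\ell)=\int\min\{\rho_\ell(z,z'),1\}^s\,\nu(dz').$$

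The function $m_z$ is continuous and non-decreasing, with $m_z(0)=0$ and limit $1$. Let $q=1/(2^sbM)$, and let $\ell(z)$ be the smallest solution of $m_z(\ell)=q$. Write $\rho=\rho_{\ell(z)}(z,z')$.

The section at $z'$ of the ball $B((u,z),\sqrt{\ell(z)})$ is $B(u,\rho)$. By (3), this ball has $\mu_T$-measure at most $2^sbq=1/M$. So whenever $|u-v|<\rho$, the power in (2) for the pair $(u,z)$, $(v,z')$ is at least $(1-1/M)^{M-2}\ge1/e$. Consequently,

$$\beta_M(T)\ge\frac{a^2(M-1)}{2e}\iint J(\rho)\,\nu(dz')\,\nu(dz). \tag{4}$$

Next, it is shown that narrow sections carry at most half of $q$. Let $h=(q/4b)^{1/(s+1)}<1$. If $0<\rho<h$, then

$$\ell(z)-h^2<|z-z'|^2<\ell(z).$$

Fix $z$ and all but one of the coordinates of $z'$. The remaining coordinate is then confined to a set of Lebesgue measure at most $2h$, because $\sqrt{y+h^2}-\sqrt y\le h$ for $y\ge0$. By (A2), $\nu\{z':0<\rho<h\}\le2bh$. These sections contribute at most $2bh^{s+1}=q/2$ to $m_z(\ell(z))$. Therefore, for every $z$,

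$$\int\bar\rho^{\,s}\,\mathbf 1\{\rho\ge h\}\,\nu(dz')\ge q/2 .$$

When $\rho\ge h$, Lemma 1 gives $J(\rho)=\bar\rho^{\,s}\omega(\rho)^2\ge c\bar\rho^{\,s}\omega(h)^2$. Inserting this in (4) yields

$$\beta_M(T)\ge c(M-1)q\,\omega(h)^2\ge c\,\omega(h)^2 .$$

Finally, $h$ is a constant fraction of $M^{-1/(s+1)}$, so part 1 of Lemma 1 completes the proof. ∎

*Theorem 1:* Assume (A1)–(A3). There is a constant $K_0=K_0(s,a,b)$ such that $S$ is the unique minimiser of $\mathrm E\,\delta_M$ over the non-empty subsets of $I$ whenever

$$K_0\,\omega\big(M^{-1/s}\big)^2<\min\Big\{\gamma,\ \omega\big(M^{-1/(s+1)}\big)^2\Big\}. \tag{5}$$

Suppose that

$$\omega\big(h^{1+1/s}\big)=o\big(\omega(h)\big)\qquad(h\to0). \tag{6}$$

Then (5) holds for all $M\ge M_0$, where $M_0$ depends on $g$, $s$, $a$ and $b$ but not on $d$. Condition (6) holds in each of the following cases.

1. $\omega(h)=O(h^{s/(s+1)})$, in particular if $g$ is Hölder of order $s/(s+1)$.
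2. $h^{\alpha'}=O(\omega(h))$ and $\omega(h)=O(h^\alpha)$ for some $0<\alpha\le\alpha'<\alpha(1+1/s)$.

*Proof:* The first claim follows from (1) and Lemmas 2–4. The second follows by taking $h=M^{-1/(s+1)}$ and using $\omega(h)\to0$. Case 2 is immediate.

In case 1 there are two possibilities. If $\omega(h)/h$ is bounded on $(0,1]$, then $\omega(h^{1+1/s})=o(h)$, while $\omega(h)\ge c\sqrt\gamma\,h$ by Lemma 1. If it is unbounded, part 1 of Lemma 1 forces $\omega(h)/h\to\infty$, while $\omega(h^{1+1/s})=O(h)$ by hypothesis. Either way, (6) holds. ∎

The last dichotomy is the one behind the characterisation of Sobolev spaces by averaged difference quotients in [11].

Case 2 covers every function with $\omega(h)\asymp h^\alpha$, however small $\alpha>0$ is. It also covers regression trees, that is, functions which are constant on each of finitely many boxes partitioning $Q$. For these, only pairs of points separated by a face contribute to $J$, so $J(h)\asymp h^{s+1}$ and $\omega(h)^2\asymp h$.

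Lemmas 3 and 4 have the correct order for each individual $g$. Suppose that the density is bounded above and away from zero on $[0,1]^d$, and let $j\notin S$. Then

$$\beta_M(S)\asymp\omega(M^{-1/s})^2,\qquad\beta_M(S\cup\{j\})\asymp\omega(M^{-1/(s+1)})^2 .$$

For the missing lower bound, restrict (2) to $|u-v|<(2^sbM)^{-1/s}$ and use Lemma 1. For the missing upper bound, apply Lemma 3 in dimension $s+1$, where $J(r)$ is replaced by a quantity at most $2rJ(r)$. For such densities, (6) is therefore equivalent to $\beta_M(S)=o(\beta_M(S\cup\{j\}))$.

### B. On other input distributions

The setting of [3] allows irregular domains, and densities which vanish or blow up at the boundary. If differentiability is retained, the same exponent works there as well. Assumptions (A1)–(A3) are not used in this subsection, and constants may depend on the whole distribution.

*Theorem 2:* Let $C\subset\mathbb R^d$ be open and bounded. Let the density of $X$ vanish outside $C$ and be positive almost everywhere on $C$. Let $f$ be differentiable on $C$, with $\nabla f\ne0$ on a set of positive measure.

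Let $S$ be a sufficient set of the smallest cardinality $s$. Suppose that $f(x)=g(x^S)$ on $C$, where $g$ is Hölder of order $\alpha$ on the projection $C^S$. Assume $\alpha=s/(s+1)$ if $s\ge2$, and $\alpha>1/2$ if $s=1$.

Then, for all sufficiently large $M$, every minimiser of $\mathrm E\,\delta_M$ is a sufficient set of cardinality $s$.

*Proof:* By Lemma 2, the bias of an insufficient set is bounded away from zero. There are finitely many subsets, so it is enough to prove two statements:

- $\beta_M(S)=o(M^{-2/(s+1)})$;
- $\liminf M^{2/k}\beta_M(T)>0$ for every sufficient $T$ of cardinality $k>s$.

*Upper bound.* Let $R_i=|X_i^S-X^S_{N_S(i)}|$ and $R=R_1$. The balls $B(X_i^S,R_i/2)$ are disjoint and lie in a fixed bounded set, so $\mathrm ER^s=O(1/M)$. This packing argument is well known; see [12].

For $r>0$, partition $C^S$ into finitely many cells $E$ of diameter below $r$. Then

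$$\mathrm P(R>r)\le\sum_E\mu_S(E)(1-\mu_S(E))^{M-1},$$

which is exponentially small in $M$.

If $s=1$, then $\mathrm ER^{2\alpha}\le r^{2\alpha-1}\mathrm ER+O(\mathrm P(R>r))$. Since $r$ is arbitrary, $\beta_M(S)=o(1/M)$.

If $s\ge2$, put $\psi=(g(X_1^S)-g(X^S_{N_S(1)}))^2/R^{2\alpha}$, which is bounded. The function $g$ is differentiable on $C^S$, $\alpha<1$, and $R\to0$ in probability. Hence $\psi\to0$ in probability. By Hölder's inequality,

$$2\beta_M(S)\le(\mathrm ER^s)^{\frac2{s+1}}\big(\mathrm E\psi^{\frac{s+1}{s-1}}\big)^{\frac{s-1}{s+1}}=o\big(M^{-2/(s+1)}\big).$$

*Lower bound.* Choose an open cube $W\subset C$ in which $\nabla f\ne0$ on a set of positive measure. Since $f(x)=g_T(x^T)$ almost everywhere on $W$, Fubini's theorem and continuity show that $f$ depends only on $x^T$ there. So $g_T$ can be taken differentiable on $W^T$, with non-zero gradient on a set of positive measure. Also, $p_T>0$ almost everywhere on $W^T$.

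Let $h=M^{-1/k}$. Restrict (2) to $x\in W^T$ and $y=x+ht\in W^T$ with $|t|<1$. At a Lebesgue point $x$ of $p_T$, three limits hold:

- $(1-\mu_T(B(x,h)))^{M-2}\to e^{-V_kp_T(x)}$;
- $p_T(x+ht)\to p_T(x)$ in $L^1$ of the unit ball;
- $(g_T(x+ht)-g_T(x))/h\to\nabla g_T(x)\cdot t$ uniformly on that ball.

Fatou's lemma in $x$ now gives

$$\liminf_{M\to\infty}M^{2/k}\beta_M(T)\ge\frac12\int_{W^T}p_T(x)^2e^{-V_kp_T(x)}\int_{|t|<1}(\nabla g_T(x)\cdot t)^2\,dt\,dx>0 .$$

∎

## IV. Practical Considerations

Condition (5) can be evaluated from simple information about $g$. If $g$ is Lipschitz with constant $L$, then $\omega(M^{-1/s})^2\le2^sL^2M^{-2/s}$. Together with part 3 of Lemma 1, this shows that

$$M\ge K(s,a,b)\,(L^2/\gamma)^{s(s+1)/2}$$

is enough, whatever the value of $d$.

In applications, only one realisation of $\delta_M$ is available. The preceding results carry over when the gap in expectation exceeds the random fluctuations. These are controlled by a standard Efron–Stein argument, as used for a related estimator in [5].

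*Lemma 5:* If $d$ is fixed, $f$ is bounded and $\mathrm E\varepsilon_1^4<\infty$, then $\mathrm{Var}\,\delta_M(T)=O(1/M)$.

*Proof:* Let $F=2M\delta_M(T)$, and let $F_i$ be the same sum computed without observation $i$. The Efron–Stein inequality [13] gives $\mathrm{Var}\,F\le\sum_i\mathrm E(F-F_i)^2$.

A point is the nearest neighbour of at most $\kappa_d$ others, where $\kappa_d$ depends only on $d$ [14]. So $F-F_i$ consists of at most $2\kappa_d+1$ terms $\pm(Y_j-Y_l)^2$, with indices determined by the inputs. Given the inputs, each term has a uniformly bounded second moment. Thus $\mathrm{Var}\,F=O(M)$. ∎

*Corollary 1:* Assume (A1)–(A3), condition (6) and the hypotheses of Lemma 5. If $\omega(h)^2/h^{(s+1)/2}\to\infty$ as $h\to0$, then $S$ is the unique minimiser of $\delta_M$ with probability tending to one. The last condition is automatic when $s\ge4$. For regression trees it holds when $s\ge2$.

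*Proof:* By Lemmas 2–4 and (6), for large $M$ every $T\ne S$ satisfies

$$\beta_M(T)-\beta_M(S)\ge c\,\omega(M^{-1/(s+1)})^2 .$$

By hypothesis, this is of larger order than $M^{-1/2}$. Apply Chebyshev's inequality to each of the finitely many subsets. The two special cases follow from $\omega(h)^2\ge c\gamma h^2$ and $\omega(h)^2\asymp h$, respectively. ∎

## V. Synthetic Examples

This section shows that the exponent $s/(s+1)$ cannot be lowered. The examples contain small oscillations which are better predicted by neighbours found with one extra variable.

The oscillations are added one at a time on well-separated scales, following the classical gliding-hump method. The effect of a single oscillation is computed first.

*Lemma 6:* Let $P(x,\theta)$ and $\Phi(x,\theta)$ be continuous on $[0,1]^k\times\mathbb R$ and $1$-periodic in $\theta$, with $\frac12\le P\le\frac32$. Put $\bar P(x)=\int_0^1P(x,\theta)\,d\theta$.

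Let $M\to\infty$ and $\xi\to\infty$ along a sequence. Suppose that the inputs have density $P(x,\xi x^{(1)})$ and that the regression function is $\Phi(x,\xi x^{(1)})$. Let $\beta$ be the bias when all $k$ variables are used.

1. If $\xi M^{-1/k}\to\infty$, then
$$\beta\to\int\Big[\int_0^1\Phi^2P\,d\theta-\frac1{\bar P}\Big(\int_0^1\Phi P\,d\theta\Big)^2\Big]dx .$$
2. If $P\equiv1$ and $\xi M^{-1/k}\to\lambda\in(0,\infty)$, then
$$\beta\to\frac12\int\!\!\int_0^1\!\!\int_{\mathbb R^k}\big(\Phi(x,\theta)-\Phi(x,\theta+\lambda t^{(1)})\big)^2e^{-V_k|t|^k}dt\,d\theta\,dx .$$

*Proof:* Two averaging facts are used, for continuous functions $F$ which are $1$-periodic in $\theta$ and for $H\in L^1(\mathbb R^k)$. As $\xi\to\infty$,

$$\int H(t)F(\theta+\xi t^{(1)})\,dt\to\int H\int_0^1F\quad\text{uniformly in }\theta, \tag{7}$$

$$\int_{[0,1]^k}F(x,\xi x^{(1)})\,dx\to\int_{[0,1]^k}\int_0^1F(x,\theta)\,d\theta\,dx. \tag{8}$$

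Both follow from the Riemann–Lebesgue lemma after approximating $F$ uniformly by trigonometric polynomials in $\theta$.

Put $h=M^{-1/k}$ and $\theta_x=\xi x^{(1)}$, and substitute $y=x+ht$ in (2). By (3), the integrand is dominated by $Ke^{-c|t|^k}$ for some constants $c,K>0$. Let $\mu$ be the input law. For interior $x$, fixed $t$ and large $M$,

$$M\mu(B(x,h|t|))=\int_{|t'|<|t|}P\big(x+ht',\theta_x+\xi ht'^{(1)}\big)dt'\longrightarrow V_k\bar P(x)|t|^k .$$

In case 1 this follows from uniform continuity and (7), and in case 2 it is trivial. Write $\theta'=\theta_x+\xi ht^{(1)}$. Uniform continuity and dominated convergence give

$$\beta=\frac12\iint\big(\Phi(x,\theta_x)-\Phi(x,\theta')\big)^2P(x,\theta_x)P(x,\theta')\,e^{-V_k\bar P(x)|t|^k}dt\,dx+o(1).$$

In case 1, expand the square and apply (7) in $t$, noting that $\int e^{-V_k\bar P|t|^k}dt=1/\bar P$. In case 2, replace $\xi h$ by $\lambda$. In both cases an integral of the form (8) remains, and its limit is the stated one. ∎

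Call $w:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, concave and increasing, with $w(0)=0$.

*Theorem 3:* Let $1\le s<d$, and let $w$ be a modulus with

$$\limsup_{h\to0}\,w(h)/h^{s/(s+1)}=\infty .$$

Then there are a function $g$ on $Q$ and a density $p$ on $[0,1]^d$ with the following properties.

1. The function $g$ satisfies (A3), is infinitely differentiable on $(0,1)^s$, and obeys $|g(u)-g(v)|\le w(|u-v|)$.
2. The density $p$ is continuous, with $\frac12\le p\le\frac32$. If $s\ge3$, then $p\equiv1$.
3. For $f(x)=g(x^S)$ and $T=S\cup\{s+1\}$,
$$\limsup_{M\to\infty}M^{2/(s+1)}\big(\mathrm E\,\delta_M(S)-\mathrm E\,\delta_M(T)\big)=\infty .$$

*Proof:* Further variables can be taken independent and uniform, so assume $d=s+1$ and write $x=(u,z)$. For $n\ge1$, let $\chi_n$ be a non-zero smooth function with values in $[0,1]$ and support in $(2^{-n-1},2^{-n})$. Define

$$\varphi_n(u)=\chi_n(u^{(1)})\cos(2\pi\xi_nu^{(1)}),$$

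$$g_n(u)=\sum_{j=1}^su^{(j)}+\sum_{m\le n}A_m\varphi_m(u),\qquad p_n(u,z)=1+(2z-1)\sum_{m\le n}\eta_m\varphi_m(u).$$

Here $0<\eta_m\le\frac12$ if $s\le2$, and $\eta_m=0$ if $s\ge3$. Each $p_n$ is a density with values in $[\frac12,\frac32]$, under which $U$ is uniform.

*A negative Fourier coefficient.* For $s\ge3$, there is $\lambda>0$ with

$$\Psi(\lambda):=\int_{\mathbb R^s}\cos(2\pi\lambda t^{(1)})\,e^{-V_s|t|^s}dt<0 .$$

This is the classical obstruction to stable laws of index above two [15]. Indeed, otherwise the radial function $e^{-V_s|t|^s}$ would have a non-negative Fourier transform, and so would be a characteristic function. It equals $1-o(|t|^2)$ near zero, so the corresponding law would be a point mass, which is impossible. Fix such a $\lambda$.

*One step.* Suppose that $g_{n-1}$, $p_{n-1}$ and $\eta_n$ have been chosen. Let $\tau\to0$ along a sequence on which $\Lambda:=w(\tau)/\tau^{s/(s+1)}\to\infty$. Put

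$$\xi_n=1/\tau,\qquad A_n=w(\tau),\qquad M=\begin{cases}\lfloor\xi_n^s/\Lambda\rfloor,&s\le2,\\ \lfloor(\xi_n/\lambda)^s\rfloor,&s\ge3.\end{cases}$$

Then $M\to\infty$, since $\xi_n^s/\Lambda=\tau^{-s^2/(s+1)}/w(\tau)$. The product $A_nM^{1/(s+1)}$ is of order $\Lambda^{s/(s+1)}$ if $s\le2$ and of order $\Lambda$ if $s\ge3$, so it tends to infinity. The quantity $\xi_nM^{-1/s}$ tends to $\infty$ if $s\le2$ and to $\lambda$ if $s\ge3$. In both cases, $\xi_nM^{-1/(s+1)}\to\infty$.

For a regression function $\varphi$, let $\|\varphi\|_S^2$ and $\|\varphi\|_T^2$ be the biases of $S$ and $T$ under the density $p_n$ at sample size $M$. By (1), $\|\cdot\|_S$ and $\|\cdot\|_T$ are seminorms.

Apply Lemma 6 with $\Phi=\chi_n(u^{(1)})\cos2\pi\theta$. For $T$, take $k=s+1$ and $P=p_{n-1}+\eta_n(2z-1)\Phi$. Since $p_{n-1}=1$ wherever $\chi_n\neq0$,

$$\|\varphi_n\|_T^2\to v_T:=\frac12\int\chi_n^2-\frac{\eta_n^2}{12}\int\chi_n^4 .$$

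For $S$, take $k=s$ and $P\equiv1$, which gives

$$\|\varphi_n\|_S^2\to v_S:=\begin{cases}\frac12\int\chi_n^2,&s\le2,\\ \frac12\big(1-\Psi(\lambda)\big)\int\chi_n^2,&s\ge3.\end{cases}$$

In both cases, $v_S>v_T$.

The fixed function $g_{n-1}$ is Lipschitz. By Lemma 3 in dimensions $s$ and $s+1$, both of its seminorms are $O(M^{-1/(s+1)})=o(A_n)$. The triangle inequality gives

$$\|g_n\|_S^2-\|g_n\|_T^2=A_n^2\big(v_S-v_T+o(1)\big).$$

Hence $\tau$ can be fixed, as small as desired, so that $\xi_n\ge\sup|\chi_n'|$ and the resulting sample size $M_n\geq n$ satisfies

$$\beta_{M_n}(S)-\beta_{M_n}(T)>nM_n^{-2/(s+1)} \tag{9}$$

for the pair $(g_n,p_n)$.

*Passing to the limit.* For fixed $M$, both biases are continuous in the function and the density with respect to the uniform norm, by (1). So there is $e_n>0$ such that (9) survives all changes of $g_n$ and $p_n$ of size at most $e_n$.

At each step $m$, choose first $\eta_m$ and then $\tau$ so that

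$$\eta_m,\ A_m\le\min\{2^{-m},e_1,\dots,e_{m-1}\}.$$

The $\varphi_m$ have disjoint supports. Thus $g_n$ and $p_n$ converge uniformly to continuous limits $g$ and $p$, which lie within $e_n$ of $g_n$ and $p_n$ for every $n$. So (9) holds for $(g,p)$ and every $n$. This proves properties 2 and 3.

*Regularity.* The series for $g$ is locally finite on the open cube, so $g$ is smooth there. It equals $\sum_ju^{(j)}$ when $u^{(1)}>\frac12$, so (A3) holds.

If $|u-v|=r$ and $\tau=1/\xi_m$, then the concavity of $w$ gives

$$A_m|\varphi_m(u)-\varphi_m(v)|\le w(\tau)\min\{2,(2\pi+1)r/\tau\}\le8w(r).$$

At most two indices $m$ contribute for any pair $u,v$. By concavity again, the increment of the linear part is at most a constant multiple of $w(r)$. Dividing $g$ by a constant gives property 1 and preserves property 3. ∎

With $w(h)=h^\alpha$, $0<\alpha<s/(s+1)$, and $C=(0,1)^d$, the example satisfies every hypothesis of Theorem 1 in [3]. Yet the smallest sufficient set is beaten for infinitely many $M$. The step which fails is the rate $M^{-2/k}$ in Lemma 2 of [3], because differentiability on an open set gives no control of $f$ near the boundary.

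*Corollary 2:* Let $1\le s<d$ be fixed, and let $w$ be a modulus. Consider all models satisfying (A1)–(A3), for some $a$ and $b$, in which $|g(u)-g(v)|\le w(|u-v|)$. The following are equivalent:

1. $w(h)=O(h^{s/(s+1)})$ as $h\to0$.
2. In each such model, $S$ minimises $\mathrm E\,\delta_M$ for all sufficiently large $M$.

If $s\ge4$, they are also equivalent to the following:

3. In each such model with $\mathrm E\varepsilon_1^4<\infty$, the set $S$ minimises $\delta_M$ with probability tending to one.

*Proof:* Statement 1 implies statement 2 by Theorem 1, and statement 3 by Corollary 1.

If statement 1 fails, take the example of Theorem 3. It satisfies (A1) and (A2) with $a=\frac13$ and $b=3$, and it violates statement 2. For $s\ge4$, the gap in (9) is of larger order than $M_n^{-1/2}$. Lemma 5 then gives $\mathrm P(\delta_{M_n}(T)<\delta_{M_n}(S))\to1$, so statement 3 fails too. ∎

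## VI. Conclusions and Discussion

Under (A1)–(A3), the Delta test compares the variation of the regression function at two scales. Using exactly the relevant variables costs at most a multiple of $\omega(M^{-1/s})^2$. Adding any collection of irrelevant ones costs at least a multiple of $\omega(M^{-1/(s+1)})^2$. Over classes defined by a modulus of continuity, the expected criterion selects correctly precisely when the modulus is $O(h^{s/(s+1)})$.

The independence of $d$ concerns the expectation only, since Corollary 1 keeps $d$ fixed. The counterexamples concern the Delta test itself, and say nothing about what other methods can achieve.

Two questions remain open. The first is whether Theorem 2 holds at the endpoint $\alpha=1/2$ when $s=1$. The second is which exponent is sharp for independent uniform inputs when $s\le2$, since the examples given here use dependent inputs in that case.
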